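# Mesoscopic Transport Without the Circular Ensemble: Arbitrary Eigenphases in the Unitary Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the circular unitary ensemble (CUE) is needed to describe transport through a cavity with two $N$-channel leads. The eigenvectors of $S$ are Haar distributed, but its eigenphases are arbitrary within a small fixed discrepancy of the uniform distribution. As $N\to\infty$, the whole transmission matrix has the CUE law in total variation if and only if $\mathrm{Tr}\,S=o(\sqrt N)$ and $\mathrm{Tr}\,S^2=o(N)$ in probability. If the second condition holds and $\mathrm{Tr}\,S$ is of order $\sqrt N$, the only effect is a linear potential on the transmission eigenvalues. For a Gaussian Hamiltonian with $M\ge 2N$ levels, ideally coupled through complex Gaussian amplitudes, transmission follows the CUE exactly when $N/M\to0$. The law of $S$ itself is already asymptotically singular to the CUE when $N\gg\sqrt M$.

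---

The statistical theory of transport through chaotic cavities starts from the assumption that the $S$-matrix is uniformly distributed. From it Baranger and Mello [1], and Jalabert, Pichard and Beenakker [2], obtained the joint density of the transmission eigenvalues, and hence weak localization and universal conductance fluctuations [3]. The assumption has two parts: the eigenvectors of $S$ are isotropic, and its eigenphases form Dyson's Coulomb gas. Early tests concerned the eigenphases [4], whose bearing on transport is only indirect, as Ref. [1] points out.

Reference [1] also notes an unexplained agreement with the theory in which a Gaussian Hamiltonian is coupled to leads [5]. For a fixed number of channels this is now understood: the $S$-matrix of the Hamiltonian model converges to the circular ensemble [6,7]. For a growing number of channels, the results known to us concern particular observables. Correlation functions of $S$ have been computed when the numbers of channels and levels are proportional [8]. Elastic enhancement is known to depend on the level statistics [9]. Second-order freeness gives Gaussian fluctuations for polynomial statistics of randomly rotated matrices [10].

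Here we treat the full joint distribution, for broken time-reversal symmetry. We keep the isotropy and drop the Coulomb gas. For roughly uniform eigenphases we find the exact conditions under which every CUE prediction for transmission survives. We then find the exact range of agreement with the Hamiltonian theory for Gaussian couplings.

For two leads with $N$ channels each, put $n=2N$ and write
$$
S=\begin{pmatrix} r&t'\\ t&r'\end{pmatrix},\qquad T=\mathrm{Tr}\,tt^\dagger=\sum_{a=1}^N\tau_a ,\qquad Z=4\,(T-N/2).
$$
Here the $\tau_a$ are the eigenvalues of $tt^\dagger$, and $T$ is the conductance in units of $e^2/h$. We call an ensemble *isotropic* if $S=U\Theta U^\dagger$, with $U$ Haar distributed in $U(n)$ and independent of the diagonal unitary matrix $\Theta$. The eigenphases may be random or deterministic.

Let $D(S)$ be the supremum, over arcs of the unit circle, of the absolute difference between the fraction of eigenvalues in the arc and its normalized length. Define
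$$
x=\frac{|\mathrm{Tr}\,S|^2}{n},\qquad 
P_x(\{\tau\})\propto e^{-4xT}\prod_{a<b}|\tau_a-\tau_b|^2\quad\text{on }[0,1]^N, \tag{1}
$$
with $P_x$ normalized. The CUE density of Refs. [1,2] is $P_0$. We write $P$ for the actual law of $\{\tau\}$, and $\|\cdot\|$ for total variation distance, the largest difference between the probabilities of an event. All limits are for $N\to\infty$.

**Theorem 1.** *There is an absolute constant $\delta>0$ such that, for every sequence of isotropic ensembles:*

*(a) If $\|P-P_0\|\to0$, then $x\to0$ and $\mathrm{Tr}\,S^2/n\to0$ in probability.*

*(b) Suppose that $D(S)\le\delta$ with probability tending to one, that $\mathrm{Tr}\,S^2/n\to0$ in probability, and that $x$ is bounded in probability. Then $\|P-\langle P_x\rangle\|\to0$, the average being over $x$.*

*In particular, under the bound on $D(S)$, the two conditions in (a) are also sufficient.*

Four consequences are worth noting.

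(1) The theorem concerns all of $t$. Isotropy makes the law of $t$ invariant under $t\to u_2tu_1^\dagger$, so its distance from the CUE law equals $\|P-P_0\|$. Shot noise, gap probabilities and the spacings of the $\tau_a$ are all covered.

(2) Repulsion of the eigenphases is not needed. They may be equally spaced. They may even occupy only $J\ge\max(3,1/\delta)$ equally spaced points, each with multiplicity $n/J$, with $J$ fixed.

(3) The first harmonic, in contrast, is critical. Take the eigenphases $\phi_a+2\sqrt{x_0/n}\,\sin\phi_a$, with $\phi_a=2\pi a/n$. Then $x\to x_0$. We show below that $Z$ is asymptotically standard normal under $P_0$. The conductance is therefore shifted by $-x_0/4$, and $\|P-P_0\|\to\mathrm{erf}(x_0/\sqrt8)$.

(4) The condition $\langle S\rangle=0$ does not exclude this example. A random overall phase enforces it without changing $\{\tau\}$.

We begin the proof with an exact expansion. Let $p_k$ be the orthonormal Legendre polynomials on $[0,1]$, with positive leading coefficients:
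$$
(\tau-\tfrac12)p_k=\alpha_{k+1}p_{k+1}+\alpha_kp_{k-1},\qquad \alpha_k=\frac{k}{2\sqrt{4k^2-1}} . \tag{2}
$$
For partitions $\lambda$ with at most $N$ parts, the functions
$$
\Psi_\lambda=\det[p_{\lambda_a+N-a}(\tau_b)]\big/\det[p_{N-a}(\tau_b)]
$$
form an orthonormal basis of the symmetric functions in $L^2(P_0)$.

We use the following classical fact [11]. The irreducible representation of $U(n)$ with highest weight
$$
\Lambda=(\lambda_1,\dots,\lambda_N,-\lambda_N,\dots,-\lambda_1)
$$
has a unit vector fixed by $U(N)\times U(N)$, and its diagonal matrix element at $S$ is $\Psi_\lambda(\tau)/\Psi_\lambda(0)$. Let $\chi_\lambda$ be the character of this representation, which is real, and $d_\lambda$ its dimension.

Schur orthogonality gives $\Psi_\lambda(0)^2=d_\lambda$. The sign of $\Psi_\lambda(0)$ is $(-1)^{|\lambda|}$. Indeed, the $j$th Taylor coefficient of $(-1)^kp_k/\sqrt{2k+1}$ is a polynomial of degree $j$ in $k(k+1)$, so both determinants reduce to Vandermonde products. By Schur's lemma, the average over $U$ at fixed eigenphases is
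$$
c_\lambda\equiv\langle\Psi_\lambda\rangle_U=(-1)^{|\lambda|}\,\chi_\lambda(S)/\sqrt{d_\lambda}. \tag{3}
$$
A measure on a cube is determined by its moments. Hence, whenever $\sum c_\lambda^2<\infty$, the conditional law of $\{\tau\}$ is $P_0\sum_\lambda c_\lambda\Psi_\lambda$. Controlling total variation through such a sum is the method of Diaconis and Shahshahani [12].

For fixed $\lambda$ we use Koike's formula [13] in terms of skew Schur functions,
$$
\chi_\lambda(S)=\sum_\nu(-1)^{|\nu|}s_{\lambda/\nu}(S)\,s_{\lambda/\nu'}(S^\dagger).
$$
Put $L=|\lambda|$, and let $f^\lambda$ be the number of standard tableaux of shape $\lambda$. The coefficient of $(\mathrm{Tr}\,S)^L$ in $s_\lambda$ is $f^\lambda/L!$, so setting $S=1$ gives $d_\lambda\sim(f^\lambda n^L/L!)^2$.

If $x$ is bounded, then $\mathrm{Tr}\,S^j=O(n^{j/2})$ for all $j$, and it is $o(n^{j/2})$ for $j\ge3$. The terms with $\nu\ne\emptyset$ are then $O(n^{L-1})$. Uniformly for bounded $x$, we obtain
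$$
c_{(2)}+c_{(1,1)}=x^2+|\mathrm{Tr}\,S^2/n|^2+o(1), \tag{4}
$$
and, if also $\mathrm{Tr}\,S^2/n\to0$,
$$
c_\lambda=(-x)^Lf^\lambda/L!+o(1). \tag{5}
$$

Consider first the mean and variance of $T$. Multiplication by $T-N/2$ applies Eq. (2) to each row of the numerator of $\Psi_\lambda$, and so adds or removes one box of $\lambda$. In particular,
$$
T-\tfrac N2=\alpha_N\Psi_{(1)},\qquad 
(T-\tfrac N2)^2=\alpha_N\left[\alpha_{N+1}\Psi_{(2)}+\alpha_{N-1}\Psi_{(1,1)}+\alpha_N\right], \tag{6}
$$
with the $(1,1)$ term absent for $N=1$. Since $\chi_{(1)}=|\mathrm{Tr}\,S|^2-1$,
$$
\langle Z\rangle_U=-\frac{n(nx-1)}{n^2-1}. \tag{7}
$$

These formulas already give an instructive example. Let the eigenphases be independent and uniform. Koike's formula gives $\chi_\lambda=|s_\lambda|^2-|s_{(1)}|^2$ for $|\lambda|=2$. The averages of $\chi_{(1)},\chi_{(2)},\chi_{(1,1)}$ are therefore $n-1$, $n(n-1)/2$ and $n(n-3)/2$. The dimensions are $n^2-1$, $n^2(n-1)(n+3)/4$ and $n^2(n+1)(n-3)/4$. Substitution in Eq. (6) yields
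$$
\langle T\rangle-\frac N2=-\frac{N}{4N+2},\qquad \mathrm{var}(T)=\frac{N(N+1)^2}{(2N+1)^2(2N+3)} . \tag{8}
$$
*At every $N$ these are exactly the values found in Ref. [1] for the orthogonal ensemble, although here there is neither time-reversal symmetry nor eigenphase repulsion.*

For $N=1$ the whole distribution agrees as well. We have $\langle\chi_{(l)}\rangle=1$, so $\langle p_l(T)\rangle=(-1)^l/\sqrt{2l+1}$, and these are the Legendre coefficients of $w(T)=1/(2\sqrt T)$. At large $N$, however, $w(T)$ is not Gaussian. The central limit theorem for $\mathrm{Tr}\,S$ and Theorem 1(b) give
$$
T-N/2\to(\mathcal N-\mathcal E)/4
$$
in distribution, where $\mathcal N$ is standard normal and $\mathcal E$ is an independent exponential variable of mean one.

The first two moments also prove part (a). A function on $U(n)$ with Lipschitz constant $A$ in the Hilbert–Schmidt norm deviates from its mean by more than $s$ with probability at most $2e^{-cns^2/A^2}$, for an absolute $c>0$ [14]. The conductance is $2\sqrt N$-Lipschitz in $S$ and $4\sqrt N$-Lipschitz in $U$. Thus $Z$ has uniform Gaussian tails about its mean, both in the CUE and at fixed eigenphases.

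Suppose $\|P-P_0\|\to0$. We may couple $Z$ to a variable $Z_0$ with the CUE law so that $\Pr(Z\ne Z_0)\to0$. By Eq. (7) and concentration, $x$ is bounded in probability. All moments of $Z1_{x\le X}$ are bounded and $\langle Z_0\rangle=0$, so
$$
\langle x1_{x\le X}\rangle=-\langle Z_01_{x\le X}\rangle+o(1)=\langle Z_01_{x>X}\rangle+o(1)\le C\Pr(x>X)^{1/2}+o(1).
$$
Letting $X\to\infty$ shows that $x\to0$ in probability. Since $\langle Z_0^2\rangle\to1$, it follows that $\langle(Z^2-1)1_{x\le1}\rangle\to0$. Equations (4) and (6) then force $\mathrm{Tr}\,S^2/n\to0$ in probability. This proves (a).

We now turn to the full distribution, which requires a bound on all the $c_\lambda$ at once. Let $k$ be the number of diagonal boxes of $\lambda$, and put
$$
a_i=\lambda_i-i+\tfrac12,\qquad b_i=\lambda_i'-i+\tfrac12\qquad(1\le i\le k).
$$
These are two sets of distinct positive half-integers, and they determine $\lambda$.

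**Lemma 1.** *There are absolute constants $\delta,\kappa,n_0>0$ such that, if $n\ge n_0$, $D(S)\le\delta$ and $x\le X$, then for every $\lambda$*
$$
\frac{\chi_\lambda(S)^2}{d_\lambda}\le C_X\prod_{i=1}^k(1+\kappa a_i)^{-2}(1+\kappa b_i)^{-2}, \tag{9}
$$
*where $C_X$ depends only on $X$.*

Bounds $|\chi|\le d^{1-\epsilon}$ at matrices with spread-out spectra were proved for very large $d$ by Avni, Glazer and Larsen [15]. Related estimates, which like ours use hook characters, appear in Ref. [16]. Here we need square-root cancellation, with a summable gain, over the entire range of $\lambda$.

Part (b) follows quickly from the lemma. First take deterministic eigenphases satisfying the hypotheses, with $x\to x_0$. The right side of Eq. (9) does not depend on $n$, and its sum over $\lambda$ is at most
$$
C_X\prod_{a=1/2,\,3/2,\dots}\left[1+(1+\kappa a)^{-2}\right]^2<\infty .
$$
By Eq. (5) and dominated convergence, $c_\lambda\to(-x_0)^Lf^\lambda/L!$ in $\ell^2$.

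To identify the limit, put $h_L=\sum_{|\lambda|=L}f^\lambda\Psi_\lambda$. We use $4\alpha_k\to1$ and the branching identities [17]
$$
\sum_{\lambda=\mu-\square}f^\lambda=f^\mu,\qquad \sum_{\lambda=\nu+\square}f^\lambda=(|\nu|+1)f^\nu .
$$
They give $Zh_L=h_{L+1}+Lh_{L-1}$, up to a fixed finite set of $\Psi_\lambda$ with coefficients tending to zero. This is the Hermite recursion. By induction, $h_L-\mathrm{He}_L(Z)\to0$ in $L^2(P_0)$, and in particular $Z$ is asymptotically standard normal under $P_0$.

Now $\sum_L(-x_0)^L\mathrm{He}_L(Z)/L!=e^{-x_0Z-x_0^2/2}$. Because $Z$ has uniform Gaussian tails, the squared $L^2(P_0)$ norm of the part with $L>L_0$ converges to its Gaussian value $\sum_{L>L_0}x_0^{2L}/L!$. Letting $L_0\to\infty$, we conclude that
$$
P/P_0-e^{-x_0Z-x_0^2/2}\to0\quad\text{in }L^2(P_0).
$$
The same holds with $P_x$ in place of $P$, so $\|P-P_x\|\to0$.

By passing to subsequences, this convergence is uniform over eigenphases with $D(S)\le\delta$, $x\le X$ and $|\mathrm{Tr}\,S^2|\le\eta_nn$, for any given $\eta_n\to0$. For random eigenphases, choose $\eta_n\to0$ slowly, average, and let $X\to\infty$. This proves (b).

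To prove Lemma 1, we write both $\chi_\lambda$ and $d_\lambda$ as $2k\times2k$ determinants, in a two-sided form of Giambelli's formula [17]. We may assume $k\ge1$. For each integer $\ell$, let $\sum_{j=0}^{n-1}Q_{\ell j}z^j$ be the remainder of $z^\ell$ modulo $\det(z-S)$. Weyl's formula says that $\chi_\lambda=\pm\det Q_{\ell j}$, where $\ell$ runs over the numbers $\Lambda_i+n-i$. This is immediate for distinct eigenvalues and extends by continuity.

The rows with $0\le\ell<n$ are unit vectors. Deleting them and the corresponding columns leaves
$$
\chi_\lambda=\pm\det Q_{\ell j},\qquad 
\ell\in\{n-\tfrac12+a_i,\ -\tfrac12-a_i\},\quad j\in\{n-\tfrac12-b_i,\ b_i-\tfrac12\}. \tag{10}
$$

Our estimates are expressed through
$$
\psi_s(a)=s\ln(1+a/s),\qquad 
\Phi_s(a)=\psi_s(a)+a\ln(1+s/a)=\int_0^s\psi_v(a)\frac{dv}{v}=\int_0^a\ln\Big(1+\frac sv\Big)dv .
$$
Both functions increase in $s$ and in $a$. We write $\sum'$ for a sum over the $2k$ arguments $a_i,b_i$. Since $\ln(1+v)\ge v\ln2$ on $[0,1]$,
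$$
\sum\nolimits'\psi_k\ \ge\ 2\sum_{i=1}^k\psi_k(i-\tfrac12)\ \ge\ k^2\ln2 . \tag{11}
$$

First we bound the character from above. Let $F(u)=\det(1-uS)$ and $|u|=\rho<1$. The function $\ln|1-ue^{i\theta}|+\mathrm{Re}(ue^{i\theta})$ has mean zero in $\theta$. Its total variation is at most
$$
\rho^2\int_0^{2\pi}\frac{d\theta}{|1-\rho e^{i\theta}|}=2\pi\sum_{j\ge0}\binom{2j}{j}^2\frac{\rho^{2j+2}}{16^j}\le2\pi\ln\frac1{1-\rho^2}.
$$
Integration by parts bounds its sum over the eigenphases by $nD(S)$ times this variation. Also $\rho|\mathrm{Tr}\,S|\le\delta n\rho^2+X/(4\delta)$. Therefore
$$
|F(u)|^{\pm1}\le B(1-\rho^2)^{-q},\qquad q=8\delta n,\quad B=e^{X/(4\delta)}. \tag{12}
$$
We take $n$ large enough that $q\ge1$.

The entries in Eq. (10) with $\ell\ge n$ have the generating functions
$$
\sum_{l\ge0}\sum_jQ_{n+l,j}u^lz^j=\frac{z^n-\det(z-S)/F(u)}{1-uz},\qquad
\sum_{l\ge0}\sum_jQ_{n+l,\,n-1-j}u^lz^j=\frac{1-F(z)/F(u)}{z-u}.
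$$
The first holds because its right side is a polynomial in $z$ of degree less than $n$, congruent to $z^n/(1-uz)$. The second follows on replacing $z$ by $1/z$. Note that $|\det(z-S)|=|F(\bar z)|$. On $|u|=\rho$ and $|z|=\rho'<1$, both functions are thus bounded by
$$
2B^2(1-\rho^2)^{-q}(1-\rho'^2)^{-q}/|\rho-\rho'| .
$$

For an entry labelled by $a$ and $b$, choose $\rho^2=h/(1+h)$ and $\rho'^2=h'/(1+h')$, where
$$
(h,h')=\Big(\frac aq,\frac b{2q}\Big)\ \text{ if }a\ge b,\qquad (h,h')=\Big(\frac a{2q},\frac bq\Big)\ \text{ if }a<b .
$$
Then $|h-h'|\ge\frac12\max(h,h')$, which implies
$$
|\rho-\rho'|\ge\tfrac14\sqrt{\rho\rho'}\,(1-\rho^2)(1-\rho'^2).
$$
Cauchy's estimate bounds the entry by $8B^2\rho^{-a}\rho'^{-b}[(1-\rho^2)(1-\rho'^2)]^{-q-1}$. Here
$$
\rho^{-a}(1-\rho^2)^{-q-1}\le(1+2q/a)^{a/2}(1+a/q)^{2q}\le\exp\left[\tfrac12\Phi_{2q}(a)+2\psi_{2q}(a)\right],
$$
and similarly for $b$. The entries with $\ell<0$ obey the same bound, by the symmetry $(S,\ell,j)\to(S^\dagger,n-1-\ell,n-1-j)$. The determinant has at most $(2k)^{2k}$ terms, and each $a_i$ labels two rows and each $b_i$ two columns. Hence
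$$
\ln\chi_\lambda^2\le4k\ln(16kB^2)+\sum\nolimits'\left[2\Phi_{2q}+8\psi_{2q}\right]. \tag{13}
$$

Next we bound the dimension from below. At $S=1$, the $Q_{\ell j}$ are the Lagrange interpolation coefficients for the nodes $0,\dots,n-1$, as one sees by applying polynomials in $z\,d/dz$ at $z=1$. Thus
$$
Q_{\ell j}=\frac{\omega(\ell)}{\omega'(j)(\ell-j)},\qquad \omega(\ell)=\ell(\ell-1)\cdots(\ell-n+1).
$$
Equation (10) becomes a Cauchy determinant and gives $d_\lambda=I_1^2I_2^2I_3$, where
$$
I_1=\prod_i n\binom{n+a_i-\frac12}{a_i-\frac12}\binom{n-1}{b_i-\frac12},\qquad
I_2=\frac{\prod_{i<j}(a_i-a_j)(b_i-b_j)}{\prod_{i,j}(a_i+b_j)},
$$
$$
I_3=\prod_{i,j}\frac{(n+a_i+a_j)(n-b_i-b_j)}{(n+a_i-b_j)^2}.
$$

In $I_1$, each binomial coefficient with lower index $l$ is at least $\prod_{j=1}^l(1+N/j)$, because $b_i<N$. For $n\ge10$, the last integral formula for $\Phi$ gives
$$
e^{\Phi_{n/8}(l+1/2)}\le\sqrt{e(1+n/4)}\prod_{j=1}^l\Big(1+\frac n{4j}\Big)\le\sqrt n\prod_{j=1}^l\Big(1+\frac Nj\Big).
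$$
Hence $\ln I_1\ge\sum'\Phi_{n/8}$.

In $I_2$, each Vandermonde product is at least $\prod_{j<k}j!\ge k^{k(k-1)/2}e^{-k^2}$. Also $a_i+b_j\le k(1+a_i/k)(1+b_j/k)$. Hence $\ln I_2\ge-3k^2-\sum'\psi_k$.

In $I_3$, the inequality $n-b_i-b_j\ge n\sqrt{(1-b_i/N)(1-b_j/N)}$ gives
$$
I_3\ge\prod_i(1-b_i/N)^k(1+a_i/k)^{-2k}.
$$
If $b_i\le N/2$, then $1-b_i/N\ge(1+b_i/k)^{-2}$. Suppose exactly $l$ of the $b_i$ exceed $N/2$. Since $N-b_i\ge i/2$, their factors $1-b_i/N$ have product at least $l!/n^l\ge e^{-k}(k/n)^l$. For each of them, $k/n\ge k/(4b_i)\ge(1+b_i/k)^{-2}$. Hence $\ln I_3\ge-k^2-2\sum'\psi_k$.

Combining the three bounds with Eq. (11), we find
$$
\ln d_\lambda\ge\sum\nolimits'\left[2\Phi_{n/8}-15\psi_k\right]. \tag{14}
$$

It remains to compare the two estimates. Fix $\epsilon=e^{-12}/8$ and require $16\delta\le\epsilon$, so that $2q\le\epsilon n$. Then
$$
\Phi_{n/8}-\Phi_{2q}\ge\int_{\epsilon n}^{n/8}\psi_v\,\frac{dv}v\ge12\,\psi_{\epsilon n}.
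$$
If $k\le\epsilon n$, subtracting Eq. (14) from Eq. (13) leaves the coefficient $8+15-24=-1$ in front of $\sum'\psi_{\epsilon n}$. In particular,
$$
\ln(\chi_\lambda^2/d_\lambda)\le4k\ln(16kB^2)-\frac\epsilon8\sum\nolimits'\psi_{\epsilon n}. \tag{15}
$$

If $k>\epsilon n$, we use Weyl's product $d_\lambda=\prod_{i<j}[1+(\Lambda_i-\Lambda_j)/(j-i)]$ instead. Keeping only the factors with $i\le k$ and $j>N$ gives
$$
\ln d_\lambda\ge\tfrac12\sum_{i\le k}\psi_n(\lambda_i).
$$
For $i\le k$ we have $\lambda_i>\epsilon n$, so $a_i,b_i\le\lambda_i/\epsilon$. The sum in Eq. (13) is therefore at most $20\sum_{i\le k}\Phi_{2q}(\lambda_i/\epsilon)$. Moreover,
$$
\frac{\Phi_{2q}(\lambda_i/\epsilon)}{\psi_n(\lambda_i)}\le16\delta+\frac1{\ln(1+\epsilon)}\int_0^{16\delta}\ln\frac1{\epsilon v}\,dv .
$$
We now fix $\delta$ so that the right side is at most $1/80$. A gain of $\frac14\sum_{i\le k}\psi_n(\lambda_i)$ remains. Since $\psi_{\epsilon n}(\lambda_i/\epsilon)\le\psi_n(\lambda_i)/\epsilon$, Eq. (15) holds in this case too.

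Finally, $\sum'\psi_{\epsilon n}\ge\epsilon\sum'\psi_k\ge\epsilon k^2\ln2$. Half of the negative term in Eq. (15) therefore absorbs $4k\ln(16kB^2)$, up to a constant depending on $X$. For $n\ge32/\epsilon^2$, the other half satisfies
$$
\frac\epsilon{16}\psi_{\epsilon n}(a)\ge\frac\epsilon{16}\psi_{32/\epsilon}(a)=2\ln(1+\epsilon a/32).
$$
This proves Lemma 1 with $\kappa=\epsilon/32$, and completes the proof of Theorem 1.

With Theorem 1 in hand, we consider the Hamiltonian approach. Let $H$ be an invertible Hermitian $M\times M$ matrix, random or not, with levels $E_j$. Let $W$ be an independent $M\times n$ matrix of independent, circular complex Gaussian amplitudes of variance $\Gamma/n$ [7,18]. At zero energy,
$$
S=\frac{1-iK}{1+iK},\qquad K=-W^\dagger H^{-1}W . \tag{16}
$$
This ensemble is isotropic. Put
$$
e_j=\frac{E_j}\Gamma,\qquad g(z)=\frac1n\sum_j\frac1{e_j-z},\qquad y=\frac n4\,|g(i/2)-i|^2 .
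$$
The condition $g\to i$ in the upper half plane says that the level density is constant on the scale $\Gamma$ and that the leads are ideal.

**Theorem 2.** *In the model (16), suppose that $g(z)\to i$ in probability for every $z$ with $\mathrm{Im}\,z>0$. Then $\|P-P_0\|\to0$ if and only if $y\to0$ in probability. If $y$ is bounded in probability, then $\|P-\langle P_y\rangle\|\to0$.*

In this regime transmission depends on the level statistics through the single number $y$.

For levels following the semicircle law on $[-2,2]$, let $s(u)$ be the Stieltjes transform of that law, so that $s^2+us+1=0$. Put
$$
\gamma=\frac NM,\qquad \Gamma=\frac{2\gamma}{\sqrt{1-\gamma}},\qquad \bar g(z)=\frac{s(\Gamma z)}{\sqrt{1-\gamma}} . \tag{17}
$$
Here $\bar g$ is the semicircle value of $g$, and this $\Gamma$ is the ideal coupling, for which $\bar g(i/2)=i$.

**Theorem 3.** *In the model (16), let $H$ be drawn from the Gaussian unitary ensemble with limiting spectrum $[-2,2]$. Let $M\ge2N$, and let $\Gamma$ be given by Eq. (17). Then $\|P-P_0\|\to0$ if and only if $N/M\to0$. On the other hand, if $N^2/M\to\infty$, the total variation distance between the law of $S$ and the CUE tends to one.*

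*For $\sqrt M\ll N\ll M$, the two theories therefore agree on every question about transmission, while a single sample of $S$ tells them apart.* In this range the agreement cannot be explained by convergence of the $S$-matrix.

Both theorems follow from a Marchenko–Pastur equation [19]. Because $K$ has heavy tails, we prove the form that we need. Let $R=(K-z)^{-1}$ and $m(z)=n^{-1}\mathrm{Tr}\,R$.

**Lemma 2.** *Fix $z$ with $\mathrm{Im}\,z>0$, and let $H$ be deterministic with $|g(i)|\le2$ and $\mathrm{Im}\,g(i/8)\le2$. Put $\mu=\langle m(z)\rangle$. For large $n$,*
$$
\mathrm{Im}\,\mu\ge1/C,\qquad\langle|m-\mu|^2\rangle\le C/n^2,\qquad|1+\mu[z+g(\mu)]|\le C/n, \tag{18}
$$
*where $C$ depends only on $z$.*

In the eigenbasis of $H$ we have $K=-\sum_jw_jw_j^\dagger/e_j$, with independent Gaussian vectors $w_j$ of covariance $1/n$. Let $K_j,R_j,m_j$ denote the quantities with the $j$th term omitted, and put $\xi_j=w_j^\dagger R_jw_j$. The rank-one resolvent identity gives
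$$
\frac{Rw_j}{e_j}=\frac{R_jw_j}{e_j-\xi_j},\qquad 
m-m_j=\frac{w_j^\dagger R_j^2w_j}{n(e_j-\xi_j)},\qquad
1+zm=-\frac1n\sum_j\frac{\xi_j}{e_j-\xi_j}. \tag{19}
$$
The hypotheses imply that $\sum_j(1+e_j^2)^{-1}\le2n$, and that at most $n/2$ levels have $|e_j|\le1/8$. Comparison with $g(i)$ shows that the sums $n^{-1}\sum e_l^{-1}$ and $n^{-1}\sum e_l^{-2}$ over the remaining levels are bounded.

We claim that every fixed moment of $1/\mathrm{Im}\,\xi_j$ is bounded for large $n$. Let $\Pi$ project onto the orthogonal complement of the $w_l$ with $l\ne j$ and $|e_l|\le1/8$, and put $v=\Pi w_j/|\Pi w_j|$. Then
$$
|\Pi w_j|=|v^\dagger(K_j-z)R_jw_j|\le(|K_jv|+|z|)\,|R_jw_j| .
$$
The variable $n|\Pi w_j|^2$ has a gamma distribution of shape at least $n/2$, so $|\Pi w_j|$ has bounded negative moments.

Only levels with $|e_l|>1/8$ contribute to $K_jv$, and their vectors are independent of $v$. The variables $\zeta_l=n|w_l^\dagger v|^2$ are thus independent unit exponentials. The component of $K_jv$ along $v$ is $-n^{-1}\sum\zeta_l/e_l$. Given the $\zeta_l$, the orthogonal component is Gaussian, with mean square norm at most $n^{-1}\sum\zeta_l/e_l^2$. Both components have bounded moments. Since $\mathrm{Im}\,\xi_j=|R_jw_j|^2\,\mathrm{Im}\,z$, the claim follows.

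Consequently, all fixed moments of
$$
\frac{1+|e_j|}{|e_j-\xi_j|}\le\frac{1+|\xi_j|}{\mathrm{Im}\,\xi_j}
$$
are bounded. As $\langle\xi_j\rangle=\langle m_j\rangle$, the second identity in Eq. (19) gives
$$
|\langle\xi_j\rangle-\mu|\le\frac{C}{n(1+|e_j|)}.
$$
Together with the claim, this shows that $\mathrm{Im}\,\mu\ge1/C$.

By the first identity and its counterpart for $w_j^\dagger R$, the gradient of $m$ with respect to $w_j$ is at most $C|w_j|/(n|e_j-\xi_j|)$. The Gaussian Poincaré inequality then gives
$$
\langle|m-\mu|^2\rangle\le Cn^{-3}\sum_j(1+e_j^2)^{-1}\le C'/n^2 .
$$
Since $m$ is bounded and $\xi_j$ is a Gaussian quadratic form with a bounded matrix, we also have $\langle|\xi_j-\mu|^4\rangle\le C/n^2$. Now expand
$$
\frac{\xi_j}{e_j-\xi_j}=\frac{\mu}{e_j-\mu}+\frac{e_j(\xi_j-\mu)}{(e_j-\mu)^2}+\frac{e_j(\xi_j-\mu)^2}{(e_j-\mu)^2(e_j-\xi_j)} .
$$
The averages of the last two terms are at most $C/[n(1+e_j^2)]$ in modulus. Summing in the third identity of Eq. (19) proves Lemma 2.

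To prove Theorem 2, apply the lemma conditionally on $H$. The functions $g$ map the upper half plane to itself, so by Vitali's theorem $g\to i$ locally uniformly, in probability. Equation (18) gives $m(z)\to-1/(z+i)$. The eigenvalues of $K$ therefore approach the standard Cauchy law, and the eigenphases approach the uniform law. Thus $D(S)\to0$ and $\mathrm{Tr}\,S^2/n\to0$ in probability.

At $z=i$ we have $S=-1-2iR$ and $\mu\to i/2$, and Eq. (18) reads
$$
1+2i\mu=-\mu[g(\mu)-i]+O(1/n).
$$
Since $g'\to0$ near $i/2$, we have $g(\mu)=g(i/2)+o(|1+2i\mu|)$. Hence, in probability,
$$
\mathrm{Tr}\,S=[\,i/2+o(1)\,]\;n\,[g(i/2)-i]+O(1).
$$
It follows that $\sqrt x=[1+o(1)]\sqrt y+o(1)$. By the Gaussian tails of $Z$, the law $P_x$ is continuous in $x$ on bounded sets, uniformly in $N$. Theorem 2 now follows from Theorem 1.

For Theorem 3 we may pass to a subsequence along which $\gamma$ converges. Suppose first that $\gamma\to0$. The optimal local law [20] states that
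$$
\Big\langle\Big|\frac1M\sum_j\frac1{E_j-u}-s(u)\Big|^2\Big\rangle\le\frac C{(M\,\mathrm{Im}\,u)^2}
$$
for $|\mathrm{Re}\,u|\le2$ and $0<\mathrm{Im}\,u\le c$. By analyticity, $g-\bar g=O(1/n)$ in probability, uniformly on compact subsets of the upper half plane. Also
$$
\bar g(z)=i-\gamma(z-i/2)+O(\gamma^2),
$$
and $\bar g(i/2)=i$ exactly. Thus $g\to i$ and $y\to0$, and Theorem 2 gives $\|P-P_0\|\to0$.

At $z=2i$, however, Eq. (18) gives, in probability,
$$
n\,[m(2i)-i/3]=-\frac{i}{27}\,\frac{N^2}{M}\,[1+o(1)]+O(1).
$$
The left side equals $i\,\mathrm{Tr}[(1+S)(3+S)^{-1}-1/3]$. In the CUE this is bounded in mean square, because $\langle|\mathrm{Tr}\,S^j|^2\rangle\le j$. The statistic therefore separates the two laws when $N^2/M\to\infty$.

Suppose next that $\gamma$ has a positive limit, which we again call $\gamma$. By the semicircle law $g\to\bar g$, and $|\bar g|\le\sqrt2$, so Lemma 2 applies. Hence $m(z)$ converges to a fixed point of $\mu\mapsto-1/[z+\bar g(\mu)]$ in the upper half plane. That fixed point is unique by the Schwarz lemma, and at $z=i$ it is $i/2$.

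From $s'=s^2/(1-s^2)$ we find $\bar g'(i/2)=-2\gamma/(2-\gamma)$. Differentiating the fixed-point equation gives $m'(i)\to-1/[4+\bar g'(i/2)]$. Therefore
$$
\frac{\mathrm{Tr}\,S^2}{n}=1+4im(i)-4m'(i)\ \to\ \frac{\gamma}{4-3\gamma}\ne0 .
$$
This separates $S$ from the CUE. By Theorem 1(a), it also rules out $\|P-P_0\|\to0$. Theorem 3 is proved.

Theorem 2 also applies to uncorrelated levels, the usual model of a regular spectrum. Let the $E_j$ be independent with the semicircle density, with $\gamma\to0$ and $\Gamma$ as in Eq. (17). Then $g$ has mean $\bar g$ and variance $O(1/n)$, so $g\to i$.

The quantity $ng(i/2)$ is a sum of independent terms of modulus at most $2$. The averages of their squared moduli sum to $2n$. The averages of their squares, and their squared means, sum to $O(M\Gamma^2)=o(n)$. The central limit theorem gives $y\to\mathcal E/2$, and so
$$
T-N/2\ \to\ \mathcal N/4-\mathcal E/8
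$$
in distribution. *With these couplings, uncorrelated levels give a skewed conductance distribution even as $N\to\infty$.*

To summarize, for isotropic unitary ensembles with roughly uniform eigenphases, two traces decide whether the transmission matrix follows the CUE. This extends the agreement between the Hamiltonian and $S$-matrix theories, for Gaussian couplings, to all $N=o(M)$, and shows that it goes no further. Two questions remain open. Our constant $\delta$ is very small, and we do not know whether the bound on $D(S)$ can be dropped. We have also not treated the orthogonal ensemble, where characters are replaced by zonal polynomials and the determinant (10) is unavailable.

## References

[1] H. U. Baranger and P. A. Mello, Phys. Rev. Lett. **73**, 142 (1994); arXiv:cond-mat/9403056.

[2] R. A. Jalabert, J.-L. Pichard, and C. W. J. Beenakker, Europhys. Lett. **27**, 255 (1994).

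[3] For reviews see C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997); Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.

[4] R. Blümel and U. Smilansky, Phys. Rev. Lett. **64**, 241 (1990); R. A. Jalabert and J.-L. Pichard, arXiv:cond-mat/9409087.

[5] S. Iida, H. A. Weidenmüller, and J. A. Zuk, Ann. Phys. (N.Y.) **200**, 219 (1990).

[6] P. W. Brouwer, Phys. Rev. B **51**, 16878 (1995).

[7] Y. V. Fyodorov, B. A. Khoruzhenko, and A. Nock, J. Phys. A **46**, 262001 (2013); arXiv:1304.4368.

[8] N. Lehmann, D. Saher, V. V. Sokolov, and H.-J. Sommers, Nucl. Phys. A **582**, 223 (1995).

[9] J. J. M. Verbaarschot, Ann. Phys. (N.Y.) **168**, 368 (1986); Y. A. Kharkov and V. V. Sokolov, Phys. Lett. B **718**, 1562 (2013).

[10] J. A. Mingo, P. Śniady, and R. Speicher, Adv. Math. **209**, 212 (2007).

[11] F. A. Berezin and F. I. Karpelevich, Dokl. Akad. Nauk SSSR **118**, 9 (1958); A. T. James and A. G. Constantine, Proc. London Math. Soc. **29**, 174 (1974).

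[12] P. Diaconis and M. Shahshahani, Z. Wahrsch. Verw. Gebiete **57**, 159 (1981).

[13] K. Koike, Adv. Math. **74**, 57 (1989).

[14] E. Meckes and M. Meckes, Electron. Commun. Probab. **18**, no. 78 (2013).

[15] N. Avni, I. Glazer, and M. Larsen, arXiv:2402.11108, Sec. 3.

[16] *Character estimates in compact Lie groups and $L^q$-mixing of word measures*, arXiv:2612.09211.

[17] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford, 1995), Chap. I. For the operators that add and remove a box, see R. P. Stanley, J. Amer. Math. Soc. **1**, 919 (1988).

[18] V. V. Sokolov and V. G. Zelevinsky, Nucl. Phys. A **504**, 562 (1989).

[19] V. A. Marchenko and L. A. Pastur, Math. USSR-Sb. **1**, 457 (1967).

[20] P. Bourgade, K. Mody, and M. Pain, *Optimal local law and central limit theorem for β-ensembles*, arXiv:2103.06841, Theorem 1.1 and Remark 1.3.
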